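\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\wal}{\mathsf{wal}}
\newcommand{\PairNet}{\mathsf{PairNet}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\allowdisplaybreaks

\title{Quasi-Monte Carlo for Pairwise Interactions\\ via Matching Vectors}
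\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many integrands on $[0,1]^d$ are close to sums of functions of two variables. When all coordinates are equally important, the known error bounds for such integrands still contain a power of the nominal dimension $d$. So do the known bounds on the two-dimensional projections of quasi-Monte Carlo point sets. We ask whether this power is necessary.

We show that its exponent can be made arbitrarily small with polynomially many points. For every $\varepsilon>0$ there is a (very large) constant $C$ such that, for $d\ge C$ and $n=2^m\ge d^C$, some binary digital net with $n$ points has $t$-value at most $\varepsilon\log_2 d$ in all of its two-dimensional projections. For purely pairwise integrands, these nets reduce the factor $d^2$ in the mean squared error bound of Chen, Jiang and Kirk to $d^\varepsilon$. Allowing signed weights, we determine the minimax mean squared error for pairwise integrands of unit smoothed-out variation. It is $\min\{1/n,\,1/n^2+d^2/n^3\}$, up to a factor $d^{o(1)}(\log n)^{O(1)}$. For interactions of order three or more, every algorithm loses a factor of order $d$ against $1/n^2$, for all $n\ge d$.
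\end{abstract}

\section{Introduction}

A routine task in finance, statistics and rendering is to estimate
\[
I(f):=\int_{[0,1]^d}f(\bx)\,d\bx
\]
from $n$ values of $f$, where $d$ may be in the hundreds.

\emph{Monte Carlo (MC)} averages $f$ over independent uniform points. Its mean squared error is $\sigma(f)^2/n$, where $\sigma(f)^2$ is the variance of $f$.

\emph{Quasi-Monte Carlo (QMC)} averages over a structured set, most often a net. A set of $n=2^m$ points in $[0,1)^s$ is a \emph{$(t,m,s)$-net} if every dyadic box of volume $2^{t-m}$ holds exactly $2^t$ of the points. A $(t,m,2)$-net has star discrepancy $O(2^t\log n/n)$ \cite{Nie92}. We define the \emph{pairwise $t$-value} of a set in $[0,1)^d$ as the least $t$ for which all $\binom d2$ two-dimensional coordinate projections are $(t,m,2)$-nets. Logarithms are to base $2$, and $d\ge2$ throughout.

\subsection{Smoothed-Out Variation and Superposition Dimension}

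Bansal and Jiang \cite{BJ25} used combinatorial discrepancy to build random point sets whose error is controlled by the \emph{smoothed-out variation}
\[
\sigma_{\SO}(f)^2:=\sum_{\bk\in\Z^d}|\widehat f(\bk)|^2\Big(\prod_{j=1}^d(1+|k_j|)-1\Big).
\]
For fixed $d$, their analysis has since been simplified \cite{CJJ26} and their sample requirement reduced \cite{EJJ26}.

Chen, Jiang and Kirk \cite{CJK25} adapted the method to integrands of low superposition dimension \cite{CMO97}. Let $\F_s$ be the space of sums of square-integrable functions of at most $s$ coordinates each. Theorem~3.3 of \cite{CJK25} bounds the mean squared error by
\begin{equation}\label{eq:cjk}
O_s(1)\cdot\inf_{f=g+h,\ h\in\F_s}\Big(\frac{\log n}{n}\,\sigma(g)^2+\frac{d^s(\log dn)^{s+1}}{n^2}\,\sigma_{\SO}(h)^2\Big).
\end{equation}
The factor $d^s$ counts the projections that are balanced simultaneously. For $s=1$ it can be avoided, since a Latin hypercube stratifies all coordinates at once. The option pricing experiment in \cite{CJK25} uses $s=2$. This leads to our question:
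\begin{quote}
\emph{For which $s$ can the nominal dimension be removed from the error, and how many points does that take?}
\end{quote}

\subsection{Two-Dimensional Projections in High Dimension}

\noindent\textbf{Existing Constructions.} The standard bound on the pairwise $t$-value of Sobol' points is about $2\log d$. Faure-type nets over a field with at least $d$ elements give about $\log d$ \cite{Nie92}, and choosing generating matrices greedily gives $\log(dm)+O(1)$. Joe and Kuo \cite{JK08} improved the projections of Sobol' points by computer search. Paulin et al.\ \cite{PCI21} obtained $t=0$ for consecutive pairs of coordinates.

The value $\log d$ is a real barrier for sequences. If all pairs of coordinates form $(t,2)$-sequences, then the leading digits of the first $2^{t+2}$ points form an orthogonal array of strength two. Hence $2^{t+2}>d$ \cite{Rao47}. This argument does not apply to a single net with many points.

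\smallskip
\noindent\textbf{Existing Error Bounds.} Bounds that are uniform in $d$ are known when the importance of the coordinates decays; see, e.g., \cite{KKNU19,YZP26}. Without decay, finite-order weights give bounds that are polynomial in $d$ \cite{SWW04}. On $\F_2$, the best dependence we know is $O(d\,\sigma_{\SO}(f)^2/n^2)$. It follows from Owen's analysis of scrambled Faure nets \cite{Owe97} when $n$ is a power of the base.

\subsection{Our Contributions}

Our main result breaks the $\log d$ barrier by any constant factor, using polynomially many points. We write $\err(A,f)$ for the average of $f$ over $A$ minus $I(f)$.

\begin{theorem}[Pairwise nets]\label{thm:main}
For every $\varepsilon>0$ there is a constant $C$ such that the following holds whenever $d\ge C$ and $n=2^m\ge d^C$.
\begin{enumerate}
\item[(i)] Some binary digital net with $n$ points in $[0,1)^d$ has pairwise $t$-value at most $\varepsilon\log d$.
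\item[(ii)] There is a randomized digital net $A$ with $n$ points such that every $f\in L^2([0,1]^d)$ satisfies $\E[\err(A,f)]=0$ and
\[
\E[\err(A,f)^2]\le\inf_{f=g+h,\ h\in\F_2}\Big(\frac{d^C}{n}\,\sigma(g)^2+\frac{d^{\varepsilon}}{n^2}\,\sigma_{\SO}(h)^2\Big).
\]
\end{enumerate}
\end{theorem}

In particular, all two-dimensional projections of the net in (i) have star discrepancy $O(d^\varepsilon\log n/n)$. With far more points, the same construction has pairwise $t$-value at most $2$ in every dimension (Remark~\ref{rem:two}). To our knowledge, both statements are new.

\smallskip
\noindent\textbf{The Optimal Error.} The constant $C$ is very large, and the factor in front of $\sigma(g)^2$ is worse than in \eqref{eq:cjk}. Signed weights remove both drawbacks. Theorems~\ref{thm:signed} and~\ref{thm:lower} show that the minimax mean squared error on $\{f\in\F_2:\sigma_{\SO}(f)\le1\}$, over all randomized algorithms, is
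\[
\min\Big\{\frac1n,\ \frac1{n^2}+\frac{d^2}{n^3}\Big\}
\]
up to a factor $d^{o(1)}(\log n)^{O(1)}$. Up to this factor, MC is optimal for $n\le d$, the error falls like $n^{-3}$ for $d\le n\le d^2$, and the dimension plays no role for $n\ge d^2$. For $s\ge3$ the error is at least $c\,d/n^2$ for all $n\ge d$. So $s=2$ is the largest order at which the dimension can be removed.

\smallskip
\noindent\textbf{Techniques and Their Origins.} Both constructions start from a \emph{matching vector family}, that is, a low-rank matrix that vanishes exactly on its diagonal. Such families underlie locally decodable codes \cite{DGY11}. We use two standard sources: squared distances, as in Behrend's construction \cite{Beh46}, and field norms (cf.\ \cite{CK04}).

A matching vector family handles boxes of one extreme shape, whereas a net must handle all shapes. For this one needs many pairwise transverse complete flags over a small field. In a three-dimensional space over a field of square order $q$, the Hermitian unital gives $q^{3/2}+1$ such flags \cite{ISW91}. Over the reals, Evans and Riestenberg \cite{ER25} used spinors to construct spheres of transverse flags, and the idea of using Clifford matrices comes from their work. Our contribution is a way to make this work over finite fields. We show that all the relevant minors factor into quadratic expressions, and we keep these nonzero by passing to a cubic extension.

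\medskip
\noindent\textbf{Roadmap.} Section~\ref{sec:net} constructs the nets and Section~\ref{sec:signed} the signed rule. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:discussion} lists what remains open. The proofs are in Appendices~\ref{app:net}, \ref{app:signed} and~\ref{app:lower}.

\section{The QMC Construction for Pairwise Interactions}\label{sec:net}

Subsection~\ref{subsec:notation} fixes notation. Subsection~\ref{subsec:algorithm} turns matching vectors into nets over a small field and assembles them into a binary net.

\subsection{Notation}\label{subsec:notation}

Let $[d]=\{1,\dots,d\}$, and let $\be_j$ be the $j$th unit vector. We identify numbers in $[0,1)$ with their sequences of binary digits and write $\oplus$ for digitwise addition modulo $2$.

\smallskip
\noindent\textbf{Digital Nets.} Matrices $G_1,\dots,G_d\in\FF_2^{m\times m}$ generate a digital net. It has one point for each $w\in\FF_2^m$, and the $j$th coordinate of that point has digits $G_jw$, followed by zeros. The pairwise $t$-value is at most $t$ exactly when the following holds \cite{Nie92}: for all $i\ne j$ and $a+a'=m-t$, the first $a$ rows of $G_i$ and the first $a'$ rows of $G_j$ are together linearly independent. Over any field, we call $G_1,\dots,G_d$ \emph{pairwise perfect} if this condition holds with $t=0$.

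\smallskip
\noindent\textbf{Walsh Functions.} An \emph{index} $\bl=(\ell_1,\dots,\ell_d)$ consists of $d$ finitely supported binary sequences. Its Walsh function is $\wal_{\bl}(\bx)=(-1)^{\sum_j\langle\ell_j,x_j\rangle}$. The \emph{depth} of $\ell_j$ is the position of its last $1$, or $0$ if $\ell_j=0$. The \emph{order} of $\bl$ is the number of nonzero $\ell_j$.

Let $\Lambda_L$ be the set of indices of order at most $2$ whose depths sum to at most $L$. Let $V_L$ be the span of their Walsh functions, and $P_L$ the orthogonal projection onto $V_L$.

\smallskip
\noindent\textbf{Shifted Rules.} For a finitely supported signed measure $\mu$, put $\|\mu\|=\sum_{\bx}|\mu(\bx)|$ and $\widehat\mu(\bl)=\sum_{\bx}\mu(\bx)\wal_{\bl}(\bx)$. Let $f_{\bs}(\bx)=f(\bx+\bs\bmod1)$. Given a random $\mu$ with $\widehat\mu(\bzero)=1$, its \emph{shifted rule} is
\[
Q(f)=\sum_{\bx}\mu(\bx)f_{\bs}(\bx\oplus\bxi),
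\]
where $\bs$ and $\bxi$ are uniform on $[0,1)^d$ and independent of each other and of $\mu$. This rule is unbiased. Parseval's identity in the variable $\bxi$ gives
\begin{equation}\label{eq:parseval}
\E[(Q(f)-I(f))^2]=\sum_{\bl\ne\bzero}\E[\widehat\mu(\bl)^2]\cdot\E_{\bs}[\langle f_{\bs},\wal_{\bl}\rangle^2].
\end{equation}

\subsection{$\PairNet$ Algorithm}\label{subsec:algorithm}

The core of the construction is the following lifting theorem. Its conclusion depends on $d$ only through the rank $\rho$.

\begin{theorem}[From matching vectors to nets]\label{thm:lift}
Let $K,H\in\FF_q^{d\times d}$ have zero diagonals and rank at most $\rho$. Suppose that
\[
K(i,j)\ne0\quad\text{and}\quad H(i,j)+H(j,i)\ne0\qquad\text{for all }i\ne j.
\]
Then there are $d$ pairwise perfect matrices of size $2^{2\rho+2}$ over $\FF_{q^3}$.
\end{theorem}

Field norms supply $K$ and $H$ in characteristic two. For an integer $\kappa\ge2$, put
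\[
D=D(\kappa):=3\cdot2^{2^{\kappa+1}+2}.
\]

\begin{lemma}[Binary blocks]\label{lem:block}
Let $b$ be a positive integer with $d\le2^{\kappa b}$. There are binary matrices $B_1,\dots,B_d$ of size $Db$ with the following property. For $i\ne j$ and every multiple $a$ of $3b$ in $[0,Db]$, the first $a$ rows of $B_i$ and the first $Db-a$ rows of $B_j$ form a basis.
\end{lemma}

Algorithm~\ref{alg:net} nests several blocks to reach a prescribed $m$. The random maps $R_{j,r}$ play no role in the bound on the pairwise $t$-value; they control interactions of higher order. The matrices $S_j$ are Matou\v{s}ek's linear scrambling \cite{Mat98}.

\begin{algorithm}[H]
\caption{$\PairNet(d,m,\kappa)$}\label{alg:net}
\begin{algorithmic}[1]
\State $b\gets\lceil(\log d)/\kappa\rceil$ \Comment{Requires $m\ge Db$}
\State Write $m=m_1+\dots+m_{p+1}$, where $m_{p+1}=m\bmod D$ and $m_r=Db_r$ with $b\le b_r<2b$ for $r\le p$
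\State Split $w\in\FF_2^m$ accordingly as $(w_1,\dots,w_{p+1})$
\State For $r\le p$, take $B_{1,r},\dots,B_{d,r}$ from Lemma~\ref{lem:block} with parameter $b_r$
\For{$j\in[d]$}
\State $y_{j,r}\gets B_{j,r}w_r+R_{j,r}(w_{r+1},\dots,w_{p+1})$ for $r\le p$ \Comment{$R_{j,r}$: uniform linear map}
\State $G_jw\gets$ the first halves of $y_{j,1},\dots,y_{j,p}$, then $w_{p+1}$, then the second halves of $y_{j,p},\dots,y_{j,1}$
\State Draw a uniform infinite lower unitriangular binary matrix $S_j$
\EndFor
\State $\mu\gets$ the uniform measure on the $2^m$ points $(S_jG_jw)_{j\in[d]}$
\State \Return the nodes $A$ of the shifted rule of $\mu$ \Comment{All random choices are independent}
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:main} follows from the next guarantee by taking $\kappa$ of order $1/\varepsilon$. The proofs are in Appendix~\ref{app:net}.

\begin{theorem}\label{thm:net}
Let $\kappa\ge2$, $b=\lceil(\log d)/\kappa\rceil$, $m\ge Db$ and $n=2^m$. Put
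\[
t=\max\{6b-3,\ m\bmod D\}-1.
\]
In every run of $\PairNet$, the matrices $G_1,\dots,G_d$ generate a net of pairwise $t$-value at most $t$. Moreover, for all $g\in L^2([0,1]^d)$ and $h\in\F_2$,
\[
\E[\err(A,g)^2]\le\frac{2^{2Db}}{n}\,\sigma(g)^2,\qquad
\E[\err(A,h)^2]\le\frac{784\cdot4^t}{n^2}\,\sigma_{\SO}(h)^2.
\]
\end{theorem}

\begin{remark}\label{rem:two}
Take $\kappa=\max\{2,\lceil\log d\rceil\}$, so that $b=1$, and let $m$ be any positive multiple of $D$. Then $t=2$. Thus in every dimension there are infinitely many binary digital nets all of whose two-dimensional projections are $(2,m,2)$-nets. Their mean squared error on $\F_2$ is $O(\sigma_{\SO}(h)^2/n^2)$, with an absolute constant.
\end{remark}

\begin{remark}\label{rem:behrend}
Fewer points suffice if the base may grow with $d$. Choose distinct $\bx_i\in[Z]^\kappa$, where $Z=\lceil d^{1/\kappa}\rceil$, and a prime $q\in(\kappa Z^2,2\kappa Z^2]$. The matrix $K=H=(\|\bx_i-\bx_j\|_2^2\bmod q)$ has rank at most $\kappa+2$ and satisfies the hypotheses of Theorem~\ref{thm:lift}. We obtain a net in base $q^3=O_\kappa(d^{6/\kappa})$ with $d^{2^{O(\kappa)}}$ points, all of whose two-dimensional projections have $t=0$ in that base.
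\end{remark}

\section{The Construction with Signed Weights}\label{sec:signed}

With signed weights, boxes of different shapes can be treated by different nodes. This lowers the number of nodes needed from $d^C$ to $d^{2+o(1)}$. Below, $\eta_d$ denotes a quantity between $1$ and $\exp(O(\sqrt{\log d}\,\log\log4d))=d^{o(1)}$, whose value may change between occurrences.

\begin{theorem}\label{thm:signed}
For all $n,d\ge2$ there is a random linear rule $Q$ with real weights and at most $n$ nodes such that every $f\in L^2([0,1]^d)$ satisfies $\E[Q(f)]=I(f)$ and
\[
\E[(Q(f)-I(f))^2]\le(\log dn)^{O(1)}\inf_{f=g+h,\ h\in\F_2}\bigg(\frac{\sigma(g)^2}{n}+\eta_d\Big(\frac1{n^2}+\frac{d^2}{n^3}\Big)\sigma_{\SO}(h)^2\bigg).
\]
\end{theorem}

The rule combines two ingredients, both proved in Appendix~\ref{app:signed}. The first integrates $V_L$ exactly. This space has dimension at least of order $d^22^L$ when $L\ge2$, which can be much more than the number of nodes.

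\begin{proposition}[Exact rule]\label{prop:design}
For every $L\ge1$ there is a signed measure $\nu$ that integrates $V_L$ exactly, has at most $\eta_dL\max\{2^L,d\,2^{L/2}\}$ atoms, and satisfies $\|\nu\|=O(L\log d)$.
\end{proposition}

The second ingredient replaces each function value by a short random combination of function values. This leaves $V_L$ unchanged and makes all other Walsh components nearly mean zero.

\begin{proposition}[Filter]\label{prop:filter}
For all $L\ge1$ and $R\ge2$ there is a random signed measure $\varphi$ with $O(LR^5)$ atoms and $\|\varphi\|=O(LR^4)$ such that
\[
\widehat\varphi(\bl)=1\ \text{ always, for }\bl\in\Lambda_L,\qquad
|\E\,\widehat\varphi(\bl)|=O(LR^42^{-R})\ \text{ for }\bl\notin\Lambda_L.
\]
\end{proposition}

\section{Lower Bounds}\label{sec:lower}

Define the minimax mean squared error
\[
\mathcal E_s(n,d):=\inf_Q\ \sup\big\{\E[(Q(f)-I(f))^2]:f\in\F_s,\ \sigma_{\SO}(f)\le1\big\}.
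\]
The infimum is over all randomized algorithms that use at most $n$ function values, including adaptive and nonlinear ones. The proofs for this section are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are constants $c_s>0$ such that, for all $n\ge1$,
\[
\mathcal E_2(n,d)\ge c_2\min\Big\{\frac1n,\ \frac1{n^2}+\frac{d^2}{n^3}\Big\},\qquad
\mathcal E_s(n,d)\ge c_s\min\Big\{\frac1n,\ \frac{d^{\lfloor(s-1)/2\rfloor}}{n^2}\Big\}\quad(3\le s\le d).
\]
\end{theorem}

The next result gives two limits on Theorem~\ref{thm:main}(i).

\begin{proposition}\label{prop:limits}
Let $0\le t\le m-2$.
\begin{enumerate}
\item[(i)] If a binary digital net with $2^m$ points in $[0,1)^d$ has pairwise $t$-value at most $t$, then $d\le\sum_{r\le t+1}\binom mr\le(em/(t+1))^{t+1}$.
\item[(ii)] If $d\ge3$ and all three-dimensional projections of a set of $2^m$ points are $(t,m,3)$-nets, then $t\ge\log d-2$.
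\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:gap}
By (i), for large $d$ a binary digital net of pairwise $t$-value at most $\varepsilon\log d$ needs $m\ge2^{\Omega(1/\varepsilon)}\log d$, apart from the trivial case $m<\varepsilon\log d+2$. So the exponent $C$ in Theorem~\ref{thm:main} must grow as $\varepsilon\to0$. Our exponent is doubly exponential in $1/\varepsilon$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The nominal dimension can be removed from the error for superposition dimension two, but not for three or more. For general algorithms we have determined the error on $\F_2$ at every sample size, up to a factor $d^{o(1)}(\log n)^{O(1)}$.

For equal weights the picture is less complete. Theorem~\ref{thm:main} needs $d^{C(\varepsilon)}$ points, and we do not know whether $d^{2+o(1)}$ equally weighted points can match the signed rule. For binary digital nets, Remark~\ref{rem:gap} leaves a gap between single and double exponential growth of the exponent. We also do not know whether the factor $d^C$ in front of $\sigma(g)^2$ can be made polylogarithmic with equal weights.

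Our rules choose their own nodes. Unlike the methods of \cite{BJ25,CJK25}, they do not apply when only random samples are available. The nets are also far too large for practical use, so we report no experiments. They do show that the $\log d$ barrier for sequences does not bind single nets, which gives a reason to search for smaller examples by computer.

\appendix
\section{Appendix}

\subsection{Proofs of results in Section \ref{sec:net}}\label{app:net}

\subsubsection{Clifford Matrices and Transverse Flags}

The following lemma turns a path of rank-one updates into pairwise perfect matrices.

\begin{lemma}\label{lem:clifford}
Let $T_0,\dots,T_k$ be $d\times d$ matrices over a field $\FF$, with $k\ge1$. Assume that $T_0$ has zero diagonal, that $T_k=0$, and that each $T_{r-1}-T_r$ has rank at most one. Put
\[
\lambda_r(i,j):=\big(T_0(i,j)+T_0(j,i)\big)T_r(i,j)+T_r(i,i)T_r(j,j)-T_r(i,j)T_r(j,i).
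\]
If $\lambda_r(i,j)\ne0$ for all $i\ne j$ and $0\le r<k$, then there are $d$ pairwise perfect matrices of size $2^k$ over $\FF$.
\end{lemma}

\begin{proof}
Write $(T_{r-1}-T_r)(i,j)=\alpha_r(i)\beta_r(j)$. Let $\Gamma_0(i)$ be the $1\times1$ zero matrix, and set
\[
\Gamma_r(i)=\begin{pmatrix}\Gamma_{r-1}(i)&\alpha_r(i)I\\ \beta_r(i)I&-\Gamma_{r-1}(i)\end{pmatrix}.
\]
Block multiplication and induction on $r$ give
\begin{align}
\Gamma_r(i)^2&=(T_0-T_r)(i,i)\,I=-T_r(i,i)\,I,\label{eq:square}\\
\Gamma_r(i)\Gamma_r(j)+\Gamma_r(j)\Gamma_r(i)&=\big((T_0-T_r)(i,j)+(T_0-T_r)(j,i)\big)I.\label{eq:anti}
\end{align}

\smallskip
\noindent\textbf{Leading Minors.} Fix $i\ne j$, write $\lambda_r=\lambda_r(i,j)$, and put
\[
M_r=T_r(i,j)I+\Gamma_r(i)\Gamma_r(j),\qquad M_r'=T_r(i,j)I+\Gamma_r(j)\Gamma_r(i).
\]
By \eqref{eq:square} and \eqref{eq:anti}, we have $M_rM_r'=\lambda_rI$. Since $T_r(i,j)+\alpha_r(i)\beta_r(j)=T_{r-1}(i,j)$, the upper left block of $M_r$ is $M_{r-1}$, and the lower right block of $M_r'$ is $M_{r-1}'$.

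We claim that for $r<k$ all leading principal minors of $M_r$ are nonzero. For $r=0$ this follows from $\lambda_0\ne0$. Let $1\le r<k$, and let $\Sigma$ be the Schur complement of $M_{r-1}$ in $M_r$. Then $\Sigma^{-1}$ is the lower right block of $M_r^{-1}=M_r'/\lambda_r$. Hence
\[
\Sigma=\lambda_r(M_{r-1}')^{-1}=\frac{\lambda_r}{\lambda_{r-1}}M_{r-1}.
\]
Each leading minor of $M_r$ is either a leading minor of $M_{r-1}$, or $\det M_{r-1}$ times a leading minor of $\Sigma$. The claim follows by induction.

Put $N=2^k$ and $\Gamma(i)=\Gamma_k(i)$. Since $T_k=0$, we have $\Gamma(i)^2=0$ and $\Gamma(i)\Gamma(j)=M_k$. The upper left block of $M_k$ is $M_{k-1}$. Therefore
\begin{equation}\label{eq:minors}
\text{the leading $a\times a$ minor of $\Gamma(i)\Gamma(j)$ is nonzero for all $i\ne j$ and $1\le a\le N/2$.}
\end{equation}

\smallskip
\noindent\textbf{Flags.} By \eqref{eq:minors}, the first $N/2$ columns of each $\Gamma(i)$ are independent, and so are its first $N/2$ rows. For $0\le a\le N/2$, let $W_i(a)$ be the span of the first $a$ columns of $\Gamma(i)$. Let $W_i(N-a)$ be the common kernel of its first $a$ rows.

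The two definitions of $W_i(N/2)$ agree. Indeed, $\Gamma(i)^2=0$ gives one inclusion, and the dimensions are equal. Thus $W_i(0)\subset\dots\subset W_i(N)$ is a complete flag in $\FF^N$. By \eqref{eq:minors},
\[
W_i(N-a)\cap W_j(a)=\{0\}\qquad(i\ne j)
\]
for $a\le N/2$. Exchanging $i$ and $j$ gives the same for $a\ge N/2$.

Choose an invertible $G_i$ whose first $a$ rows have common kernel $W_i(N-a)$ for every $a$. The first $a$ rows of $G_i$ and the first $N-a$ rows of $G_j$ then have trivial common kernel, so they are independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Choose $\theta\in\FF_{q^3}\setminus\FF_q$. Then $1,\theta,\theta^2$ are independent over $\FF_q$. Let $J$ be the all-ones matrix. We use the path
\[
T_0=\theta K+H\ \longrightarrow\ \theta K+J\ \longrightarrow\ J\ \longrightarrow\ 0.
\]
The first leg has $\rho+1$ steps, each a matrix of rank at most one over $\FF_q$. The second has $\rho$ steps, each $\theta$ times such a matrix. The last leg is a single step. So $k=2\rho+2$.

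For $r<k$, the matrix $T_r$ equals $\theta K+X$ or $J+\theta X$, where $X$ has entries in $\FF_q$. Fix $i\ne j$. Then $\lambda_r(i,j)$ is a polynomial in $\theta$ over $\FF_q$ of degree at most two. If $T_r=\theta K+X$, its coefficient of $\theta^2$ is
\[
\big(K(i,j)+K(j,i)\big)K(i,j)-K(i,j)K(j,i)=K(i,j)^2\ne0.
\]
If $T_r=J+\theta X$, its constant coefficient is $H(i,j)+H(j,i)+1-1\ne0$. In both cases $\lambda_r(i,j)\ne0$, and Lemma~\ref{lem:clifford} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Let $q=2^b$, and let $\Tr$ be the trace from $\FF_{q^\kappa}$ to $\FF_q$. Choose distinct $x_1,\dots,x_d\in\FF_{q^\kappa}$ and an element $\omega$ with $\Tr\omega=1$. Put
\[
K(i,j)=\prod_{l=0}^{\kappa-1}\big(x_i^{q^l}+x_j^{q^l}\big),\qquad
H(i,j)=\Tr\Big(\omega x_i\prod_{l=1}^{\kappa-1}\big(x_i^{q^l}+x_j^{q^l}\big)\Big).
\]
The entry $K(i,j)$ is the norm of $x_i+x_j$. It lies in $\FF_q$ and vanishes exactly when $i=j$. The diagonal of $H$ is zero because $\kappa\ge2$. Also $H(i,j)+H(j,i)=\Tr(\omega K(i,j))=K(i,j)$.

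Both matrices are linear combinations over $\FF_{q^\kappa}$ of the $2^\kappa$ matrices
\[
\Big(\prod_{l\in u}x_i^{q^l}\prod_{l\notin u}x_j^{q^l}\Big)_{i,j},\qquad u\subseteq\{0,\dots,\kappa-1\},
\]
each of rank at most one. Rank does not change under field extension, so Theorem~\ref{thm:lift} applies with $\rho=2^\kappa$. It gives pairwise perfect matrices of size $D/3$ over $\FF_{2^{3b}}$. Identify this field with $\FF_2^{3b}$. Each row then becomes $3b$ consecutive binary rows, and the stated property follows.
\end{proof}

\subsubsection{Proof of Theorems \ref{thm:net} and \ref{thm:main}}

We need an approximation bound. It is a form of one direction of the norm equivalence in \cite{CJJ26}, and we include a proof to show that the constant does not depend on $d$.

\begin{lemma}\label{lem:approx}
For $h\in\F_2$ and $L\ge0$, we have $\E_{\bs}\|h_{\bs}-P_Lh_{\bs}\|_2^2\le196\cdot2^{-L}\sigma_{\SO}(h)^2$.
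\end{lemma}

\begin{proof}
Let $e_{\bk}(\bx)=\exp(2\pi\mathrm i\langle\bk,\bx\rangle)$. Averaging over $\bs$ removes the cross terms, so the left side equals $\sum_{\bk}|\widehat h(\bk)|^2\|e_{\bk}-P_Le_{\bk}\|_2^2$. Only frequencies with one or two nonzero entries contribute.

For an integer $k\ne0$, the squared moduli of the Walsh coefficients of $\exp(2\pi\mathrm ikx)$ form a probability distribution. Let $Y_k$ be the depth of an index drawn from it. Approximating the function by its midpoint values on dyadic intervals of length $2^{-a}$ gives $\Pr(Y_k>a)\le(\pi k2^{-a})^2$. Hence
\[
\E\,2^{Y_k}=1+\sum_{a\ge0}2^a\Pr(Y_k>a)\le1+\sum_{a\ge0}\min\{2^a,\pi^2k^22^{-a}\}\le1+4\pi|k|\le14|k|.
\]
Since $e_{\bk}$ is a product function, the depths in different coordinates are independent. Markov's inequality now gives $\|e_{\bk}-P_Le_{\bk}\|_2^2\le2^{-L}\prod_{j:k_j\ne0}14|k_j|$. Summing over $\bk$ proves the lemma.
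\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
Put $\tau_r=(m_1+\dots+m_{r-1})/2$ for $1\le r\le p+1$.

\smallskip
\noindent\textbf{The Pairwise $t$-Value.} Call $a$ \emph{good} if, for all $i\ne j$, the first $a$ entries of $G_iw$ and the first $m-a$ entries of $G_jw$ determine $w$. If $a$ is good, then so is $m-a$.

Let $r\le p$ and $a=\tau_r+a'$, where $a'$ is a multiple of $3b_r$ in $[0,m_r/2]$. The entries in question consist of
\begin{itemize}
\item $w_{p+1}$ and all of $y_{j,r+1},\dots,y_{j,p}$;
\item the first $a'$ entries of $y_{i,r}$ and the first $m_r-a'$ entries of $y_{j,r}$;
\item the first halves of $y_{i,l}$ and $y_{j,l}$ for each $l<r$.
\end{itemize}
Each $m_l/2$ is a multiple of $3b_l$. So by Lemma~\ref{lem:block} these entries determine $w_{p+1},w_p,\dots,w_1$ in turn, and $a$ is good.

It follows that $0$ and $m$ are good, and that consecutive good values differ by at most $\max\{6b-3,m_{p+1}\}=t+1$. Given $a\le m-t$, choose a good value in $[a,a+t]$. The corresponding basis contains the first $a$ rows of $G_i$ and the first $m-t-a$ rows of $G_j$. This proves the first claim.

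\smallskip
\noindent\textbf{Indices of Order at Most Two.} Pad each $G_j$ with zero rows, and put $\ell_j'=S_j^\top\ell_j$. The $\ell_j'$ are independent, and each is uniform among the sequences of the same depth as $\ell_j$. We have $\widehat\mu(\bl)=1$ if $\sum_jG_j^\top\ell_j'=0$, and $\widehat\mu(\bl)=0$ otherwise.

Let $\bl\ne\bzero$ be supported in $\{i,j\}$, with depths $a$ and $a'$. If $a+a'\le m-t$, then $\widehat\mu(\bl)=0$. Otherwise the first $a$ rows of $G_i$ and the first $a'$ rows of $G_j$ have rank at least $m-t$. So at most $2^{a+a'-m+t}$ of their linear combinations vanish. There are at least $2^{a+a'-2}$ equally likely choices of $(\ell_i',\ell_j')$. Hence
\begin{equation}\label{eq:low}
\E[\widehat\mu(\bl)^2]\le2^{t+2}/n.
\end{equation}
For $h\in\F_2$, only indices of order at most two occur in $h_{\bs}$. By \eqref{eq:parseval} and Lemma~\ref{lem:approx} with $L=m-t$,
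\[
\E[\err(A,h)^2]\le\frac{2^{t+2}}n\cdot196\cdot\frac{2^t}n\,\sigma_{\SO}(h)^2.
\]

\smallskip
\noindent\textbf{Indices of Order at Least Three.} Let $r$ be the least number in $[p]$ such that some $\ell_j'$ has a $1$ at a position occupied by $y_{j,r}$. Put $r=p+1$ if there is none.

Condition on $\bl'$. If $r\le p$, the random map $R_{j,r}$ makes the restriction of the linear form $\sum_i\langle\ell_i',G_iw\rangle$ to $(w_{r+1},\dots,w_{p+1})$ uniform. So the form vanishes with probability at most $2^{2\tau_r+m_r}/n$. For $r=p+1$ this bound equals $1$ and holds trivially.

A given value of $r$ requires the first $\tau_r$ entries of every $\ell_j'$ to vanish. For each nonzero $\ell_j$ this has probability at most $2^{-\tau_r}$. The $\tau_r$ are distinct nonnegative integers, and $m_r\le D(2b-1)$. Therefore
\[
\E[\widehat\mu(\bl)^2]\le\frac1n\sum_{r=1}^{p+1}2^{-3\tau_r}2^{2\tau_r+m_r}\le\frac{2\cdot2^{D(2b-1)}}n\le\frac{2^{2Db}}n.
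\]
By \eqref{eq:low} and $t+2\le2Db$, the same bound holds for every $\bl\ne\bzero$. The claim for $g$ now follows from \eqref{eq:parseval}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\varepsilon\le1$. Take $\kappa=\lceil48/\varepsilon\rceil$. For $d$ large in terms of $\varepsilon$, we have $b\le2(\log d)/\kappa$, and so
\[
t\le\max\{6b,D\}\le\tfrac\varepsilon4\log d,\qquad 2\cdot784\cdot4^t\le d^\varepsilon,\qquad 2\cdot2^{2Db}\le d^D.
\]
Choose $C\ge D$ so that these bounds hold for $d\ge C$. Then $n\ge d^C$ implies $m\ge Db$. Now apply Theorem~\ref{thm:net} and use $\err(A,f)^2\le2\,\err(A,g)^2+2\,\err(A,h)^2$.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:signed}}\label{app:signed}

\subsubsection{The Exact Rule}

The saving in nodes comes from the next lemma. A single average both tests whether two indices are equal and runs over a grid.

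\begin{lemma}\label{lem:scheme}
Let $N\le d$, $q_1$ and $q_2$ be powers of two. There is a set $\Omega$ with $|\Omega|\le\eta_d\max\{q_1q_2,N\sqrt{q_1q_2}\}$, and there are functions $\zeta_i,y_i,z_i$ on $\Omega$ for $i\in[N]$, with the following properties. The $\zeta_i$ take values in the $P$th roots of unity for some $P\le\eta_d$. The $y_i$ take values in $[q_1]$ and the $z_i$ in $[q_2]$. For all $i,j$ and every function $\phi$ on $[q_1]\times[q_2]$,
\begin{equation}\label{eq:scheme}
\frac1{|\Omega|}\sum_{\omega\in\Omega}\zeta_i(\omega)\overline{\zeta_j(\omega)}\,\phi\big(y_i(\omega),z_j(\omega)\big)=\frac{\delta_{ij}}{q_1q_2}\sum_{y,z}\phi(y,z).
\end{equation}
\end{lemma}

\begin{proof}
Call a system satisfying \eqref{eq:scheme} a \emph{scheme} of type $(N,q_1,q_2)$ and size $|\Omega|$. Taking products of schemes multiplies their types entrywise and multiplies their sizes. This is immediate for product functions $\phi$, and follows in general by linearity.

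The characters of $\FF_2^{\log N}$ give a scheme of type $(N,1,1)$ and size $N$. The set $[q_1]\times[q_2]$ gives one of type $(1,q_1,q_2)$ and size $q_1q_2$.

We next construct a scheme of type $(N,1,N^2)$ for $N\ge2$. Let $r=\lceil\sqrt{\log N}\rceil$, and choose distinct $\bx_i\in[2^r]^r$ for $i\in[N]$. Let $P$ be the least power of two with $P\ge r4^r$. Put
\[
\Omega=\Z_P^{r+1},\qquad\zeta_i(\omega)=\exp\Big(\frac{2\pi\mathrm i}P\big\langle\omega,(\bx_i,\|\bx_i\|_2^2)\big\rangle\Big),\qquad v_j=(-2\bx_j,1)\in\Omega.
\]
The character $\zeta_i\overline{\zeta_j}$ takes the value $\exp(2\pi\mathrm i\|\bx_i-\bx_j\|_2^2/P)$ at $v_j$. For $i\ne j$ this value is not $1$, so the character sums to zero on each coset of the subgroup generated by $v_j$.

There are $P^r\ge N^2$ such cosets, and both numbers are powers of two. We can therefore choose $z_j$ constant on the cosets and uniformly distributed on $[N^2]$. Then \eqref{eq:scheme} holds. Since $r^2\le\log N+2r$, the size is $P^{r+1}\le N^24^{3r}(2r)^{r+1}\le\eta_dN^2$. Exchanging the roles of $y$ and $z$ gives type $(N,N^2,1)$.

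For the general case, choose powers of two $N_1\le\sqrt{q_1}$ and $N_2\le\sqrt{q_2}$ whose product is as large as possible subject to $N_1N_2\le N$. Then $N_1N_2\ge\min\{N,\sqrt{q_1q_2}/2\}$. Take the product of schemes of types
\[
(N_1,N_1^2,1),\quad(N_2,1,N_2^2),\quad\big(N/(N_1N_2),1,1\big),\quad\big(1,q_1/N_1^2,q_2/N_2^2\big).
\]
Its size is at most $\eta_d\,q_1q_2N/(N_1N_2)$, as required.
\end{proof}

For $f\in V_L$ and $i\ne j$, define
\[
f_{ij}(y,z)=f(y\be_i+z\be_j)-f(y\be_i)-f(z\be_j)+f(\bzero),\qquad F(y,z)=\sum_{i\ne j}f_{ij}(y,z).
\]
Since $f$ is a sum of functions of two variables,
\begin{equation}\label{eq:anchored}
f(\bx)=f(\bzero)+\sum_i\big(f(x_i\be_i)-f(\bzero)\big)+\frac12\sum_{i\ne j}f_{ij}(x_i,x_j).
\end{equation}

\begin{lemma}\label{lem:grid}
Let $Y,Z\subset[0,1)$ have sizes $q_1,q_2$ that are powers of two. There is a signed measure whose integral of $f$ equals the average of $F$ over $Y\times Z$, for every $f\in V_L$. It has at most $\eta_d\max\{q_1q_2,d\sqrt{q_1q_2}\}$ atoms and norm $O(\log d)$.
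\end{lemma}

\begin{proof}
Let $u,u'\subseteq[d]$ be disjoint, and put $\bx=\sum_{i\in u}y_i\be_i$ and $\bx'=\sum_{j\in u'}z_j\be_j$. By \eqref{eq:anchored},
\begin{equation}\label{eq:four}
\sum_{i\in u,\,j\in u'}f_{ij}(y_i,z_j)=f(\bx+\bx')-f(\bx)-f(\bx')+f(\bzero).
\end{equation}

Label the coordinates by distinct binary strings of length $\lceil\log d\rceil$. Group the ordered pairs $i\ne j$ by the first position $l$ at which their labels differ, and by the $l$th bit $c$ of $i$. There are $O(\log d)$ groups, so it suffices to treat one of them with norm $O(1)$.

Let $U$ be the set of coordinates whose $l$th bit is $c$, and let $\bar i$ denote the first $l-1$ bits of $i$. The group consists of the pairs with $i\in U$, $j\notin U$ and $\bar i=\bar j$. Apply Lemma~\ref{lem:scheme} with $N=2^{l-1}$, identifying $[q_1]$ with $Y$ and $[q_2]$ with $Z$. The contribution of the group to the average of $F$ is
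\[
\frac1{|\Omega|}\sum_{\omega\in\Omega}\ \sum_{i\in U,\,j\notin U}\operatorname{Re}\big(\zeta_{\bar i}(\omega)\overline{\zeta_{\bar j}(\omega)}\big)\,f_{ij}\big(y_{\bar i}(\omega),z_{\bar j}(\omega)\big).
\]
Expand $\operatorname{Re}(\zeta\overline{\zeta'})=\operatorname{Re}\zeta\operatorname{Re}\zeta'+\operatorname{Im}\zeta\operatorname{Im}\zeta'$. A vector with at most $P$ distinct entries in $[-1,1]$ is a combination of at most $P$ indicator vectors, with coefficients of total absolute value at most $2$. To see this, use the level sets of its positive and negative parts.

So the inner sum is a combination of at most $2P^2$ expressions of the form \eqref{eq:four}, with coefficients of total absolute value at most $8$. The group therefore needs at most $8P^2|\Omega|$ atoms and has norm at most $32$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:design}]
Let $f\in V_L$. Integrate \eqref{eq:anchored} over the cube and over its main diagonal, and subtract. This gives
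\begin{equation}\label{eq:three}
I(f)=\int_0^1f(y,\dots,y)\,dy+\frac12\int_0^1\!\!\int_0^1F(y,z)\,dy\,dz-\frac12\int_0^1F(y,y)\,dy.
\end{equation}
The first integrand depends only on the first $L$ digits of $y$. So $2^L$ nodes with equal weights integrate it exactly.

For the other two terms we use Smolyak's identity \cite{Smo63}. For sequences with $A_{-1}=B_{-1}=0$, and sums over $a,b\ge0$,
\begin{equation}\label{eq:smolyak}
\sum_{a+b=L}A_aB_b-\sum_{a+b=L-1}A_aB_b=\sum_{a+b\le L}(A_a-A_{a-1})(B_b-B_{b-1}).
\end{equation}
Let $[y]_a$ be $y$ truncated to $a$ digits. The function $F$ is a linear combination of products of two univariate Walsh functions whose depths sum to at most $L$. Applying \eqref{eq:smolyak} to each product gives
\[
F(y,z)=\sum_{a+b=L}F([y]_a,[z]_b)-\sum_{a+b=L-1}F([y]_a,[z]_b).
\]

The double integral of $F([y]_a,[z]_b)$ is an average of $F$ over a grid of size $2^a\times2^b$. By Lemma~\ref{lem:grid}, it needs at most $\eta_d\max\{2^L,d\,2^{L/2}\}$ atoms.

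For the diagonal integral, suppose that $a\le b$; the other case is symmetric. The law of $([y]_a,[y]_b)$ is the average of $2^a$ uniform measures on grids of size $1\times2^{b-a}$. The number of atoms needed is at most
\[
2^a\eta_d\max\{2^{b-a},d\,2^{(b-a)/2}\}\le\eta_d\max\{2^L,d\,2^{L/2}\}.
\]
There are $O(L)$ terms in total, each of norm $O(\log d)$. Substituting them into \eqref{eq:three} defines $\nu$.
\end{proof}

\subsubsection{The Filter}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
We construct independent measures $\varphi_1$ and $\varphi_2$, and take their convolution under $\oplus$. Then $\widehat\varphi=\widehat\varphi_1\widehat\varphi_2$.

\smallskip
\noindent\textbf{Removing Large Depths.} Draw a uniform point $\bxi$ and a uniform subset $U\subseteq[d]$. Obtain $\bxi^{a,b}$ from $\bxi$ by setting to zero the first $a$ digits of the coordinates in $U$ and the first $b$ digits of the others. Put
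\[
\psi=\sum_{a+b=L}\delta_{\bxi^{a,b}}-\sum_{a+b=L-1}\delta_{\bxi^{a,b}},\qquad\varphi_1=2\psi-\delta_{\bxi^{L,L}}.
\]
The measure $\varphi_1$ has $O(L)$ atoms and norm $O(L)$.

Fix $\bl$ and $U$. Let $a_0$ and $b_0$ be the largest depths of $\bl$ inside and outside $U$, taken to be $0$ for an empty set. Then $\wal_{\bl}(\bxi^{a,b})=A_aB_b$ for two independent sequences. Here $A_a=1$ for $a\ge a_0$ and $\E A_a=0$ for $a<a_0$, and likewise for $B$. By \eqref{eq:smolyak}, $\widehat\psi(\bl)$ equals $1$ if $a_0+b_0\le L$, and has mean zero otherwise. In particular, $\widehat\varphi_1=1$ on $\Lambda_L$.

Now let $\bl\notin\Lambda_L$ have order at most two. If one of its depths exceeds $L$, both parts of $\widehat\varphi_1(\bl)$ have mean zero. Otherwise $\bl$ has order two. Then $a_0+b_0\le L$ exactly when its two coordinates lie on the same side of $U$. So $\E\,\widehat\varphi_1(\bl)=2\cdot\frac12-1=0$.

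\smallskip
\noindent\textbf{Removing High Orders.} We hash the coordinates into a few groups, as in local correction on the Boolean cube \cite{ABP24}, and then extrapolate. Put $N=2R^2$ and $z_i=i^2/N\le1/2$ for $0\le i\le R$. The Lagrange polynomials for these nodes are $p_0(z)=\prod_{j=1}^R(1-Nz/j^2)$ and
\[
p_i(z)=\pm\frac{2\,(R!)^2}{(R-i)!\,(R+i)!}\cdot\frac{Nz}{i^2}\prod_{j\in[R]\setminus\{i\}}\Big(1-\frac{Nz}{j^2}\Big)\qquad(i\ge1).
\]
On the complex circle $|z|=1/N$ we have $|p_i(z)|=O(1/(1+i^2))$. Let $c_i$ be the sum of the coefficients of $1$, $z$ and $z^2$ in $p_i$. Cauchy's estimate gives $\sum_i|c_i|=O(N^2)$. Interpolation is exact up to degree $R$, so
\begin{equation}\label{eq:moments}
\sum_ic_iz_i^w=\begin{cases}1,&0\le w\le2,\\0,&3\le w\le R,\\O(N^22^{-R}),&w>R.\end{cases}
\end{equation}

For each $i$, Carath\'eodory's theorem gives a probability measure $\pi_i$ on subsets of $[N]$ of size $i^2$, with at most $N^2+1$ atoms, that includes each element and each pair with the same probability as the uniform measure does. Color the $d$ coordinates independently and uniformly from $[N]$, and draw a uniform point $\bxi'$. For $u\subseteq[N]$, obtain $\bxi'_u$ by setting to zero the coordinates whose color lies in $u$. Put
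\[
\varphi_2=\sum_{i=0}^Rc_i\sum_u\pi_i(u)\,\delta_{\bxi'_u}.
\]
This measure has $O(R^5)$ atoms and norm $O(R^4)$.

If $\bl$ has order $w$, then $\E\,\wal_{\bl}(\bxi'_u)=(|u|/N)^w$. For $w\ge3$, \eqref{eq:moments} gives $|\E\,\widehat\varphi_2(\bl)|=O(R^42^{-R})$.

If $w\le2$, fix the colors and $\bxi'$. Then $\wal_{\bl}(\bxi'_u)$ is a polynomial of degree at most two in the indicator vector of $u$. Its average over the sets of size $r$ equals $\Phi(r/N)$ for a single polynomial $\Phi$ of degree at most two. Also $\Phi(1)=\wal_{\bl}(\bzero)=1$. By the choice of $\pi_i$ and \eqref{eq:moments}, we get $\widehat\varphi_2(\bl)=\sum_ic_i\Phi(z_i)=\Phi(1)=1$.

Multiplying the two transforms, and using $|\widehat\varphi_1|=O(L)$, proves the proposition.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:signed}}

\begin{proof}
Take $R=\lceil\log n\rceil+2$. For $L\le\log n$, the filter has at most $C_0(\log n)^6$ atoms, where $C_0\ge1$ is absolute. Put $M=n/(2C_0(\log n)^6)$.

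Let $L\ge1$ be the largest integer for which the bound on the number of atoms in Proposition~\ref{prop:design} is at most $M$. Put $L=0$ if there is none. Then $L\le\log n$. Since the condition fails at $L+1$,
\begin{equation}\label{eq:L}
2^{-L}\le(\log dn)^{O(1)}\,\eta_d\Big(\frac1n+\frac{d^2}{n^2}\Big).
\end{equation}
If $L=0$, use MC. The claim then follows from \eqref{eq:L} and $\sigma(f)^2\le2\sigma(g)^2+2\sigma_{\SO}(h)^2$.

If $L\ge1$, take $\nu$ from Proposition~\ref{prop:design}. For each atom $\bx$, put $n_{\bx}=\lceil M|\nu(\bx)|/\|\nu\|\rceil$. With independent copies $\varphi^{\bx,r}$ of the filter, define
\[
\mu=\sum_{\bx}\frac{\nu(\bx)}{n_{\bx}}\sum_{r=1}^{n_{\bx}}\delta_{\bx}*\varphi^{\bx,r},
\]
where $*$ is convolution under $\oplus$. Since $\sum_{\bx}n_{\bx}\le2M$, the measure $\mu$ has at most $n$ atoms.

On $\Lambda_L$ we have $\widehat\mu=\widehat\nu$. This equals $1$ at $\bzero$ and $0$ elsewhere in $\Lambda_L$. For $\bl\notin\Lambda_L$, we split the second moment into squared mean and variance. By independence,
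\[
\E[\widehat\mu(\bl)^2]\le\|\nu\|^2\,|\E\,\widehat\varphi(\bl)|^2+\E\|\varphi\|^2\sum_{\bx}\frac{\nu(\bx)^2}{n_{\bx}}\le\frac{(\log dn)^{O(1)}}n,
\]
because $\sum_{\bx}\nu(\bx)^2/n_{\bx}\le\|\nu\|^2/M$ and $2^{-R}\le1/n$.

Let $Q$ be the shifted rule of $\mu$. For $f=g+h$ with $h\in\F_2$, \eqref{eq:parseval} and Lemma~\ref{lem:approx} give
\[
\E[(Q(f)-I(f))^2]\le\frac{(\log dn)^{O(1)}}n\,\E_{\bs}\|f_{\bs}-P_Lf_{\bs}\|_2^2\le\frac{(\log dn)^{O(1)}}n\big(\sigma(g)^2+2^{-L}\sigma_{\SO}(h)^2\big).
\]
Substituting \eqref{eq:L} completes the proof.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:lower}}\label{app:lower}

We combine Rao's rank argument \cite{Rao47} with a reduction from estimating a trace by quadratic form queries (cf.\ \cite{WWZ14}).

\begin{lemma}\label{lem:trace}
Let $\mathcal K\subset\Z^d$ have $2n$ elements. Suppose that every difference $\bk$ of two elements has at most $s$ nonzero entries and satisfies $\prod_j(1+|k_j|)\le W$. Then $\mathcal E_s(n,d)\ge1/(320Wn)$.
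\end{lemma}

\begin{proof}
Let $\phi(\bx)=(\exp(2\pi\mathrm i\langle\bk,\bx\rangle))_{\bk\in\mathcal K}$. Let $Z$ be a standard Gaussian vector in the real space of Hermitian $2n\times2n$ matrices, with the Frobenius inner product. Put
\[
f_Z(\bx)=\frac1\tau\langle Z,\phi(\bx)\phi(\bx)^*\rangle,\qquad\tau^2=40Wn^2.
\]
This is a real trigonometric polynomial in $\F_s$, and $I(f_Z)=\operatorname{tr}(Z)/\tau$. Moreover,
\[
\E\,\sigma_{\SO}(f_Z)^2\le W\,\E\|f_Z\|_2^2=W(2n)^2/\tau^2=1/10.
\]
So $\sigma_{\SO}(f_Z)\le1$ with probability at least $0.9$.

Run any algorithm on $f_Z$, stopping it after $n$ evaluations, and fix its internal randomness. Each evaluation reveals the inner product of $Z$ with a rank-one matrix that is determined by the earlier answers. By induction on the evaluations, the component of $Z$ orthogonal to these matrices is still standard Gaussian given the answers.

Given the answers, $\operatorname{tr}Z$ is therefore Gaussian. Its variance is the squared distance from the identity matrix to the span of the queried matrices. Every matrix in this span has a kernel of dimension at least $n$, so the variance is at least $n$. Hence the error is at least $\sqrt n/(2\tau)$ with probability at least $0.6$.

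With probability at least $1/2$, this happens and also $\sigma_{\SO}(f_Z)\le1$. So some admissible integrand has mean squared error at least $n/(8\tau^2)=1/(320Wn)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $2\le s\le d$ and $r=\lfloor(s-1)/2\rfloor$. Put $q=\lceil2n/\binom{d-1}r\rceil$, and choose $\mathcal K$ among the vectors
\[
k\be_1+\sum_{j\in u}\be_j,\qquad k\in[q],\quad u\subseteq\{2,\dots,d\},\quad|u|=r.
\]
Differences have at most $2r+1\le s$ nonzero entries, and we may take $W=4^rq=O_s(\max\{1,n/d^r\})$. Lemma~\ref{lem:trace} gives the claim for $s\ge3$. For $s=2$ it gives $\mathcal E_2(n,d)=\Omega(1/n^2)$.

Next let $q=\lceil2n/d\rceil$, and choose $\mathcal K$ among the vectors $k\be_j$ with $k\in[q]$ and $j\in[d]$. We may take $s=2$ and $W=(1+q)^2\le16\max\{1,n/d\}^2$. So $\mathcal E_2(n,d)=\Omega(\min\{1/n,d^2/n^3\})$. The two bounds on $\mathcal E_2$ together give the first claim.
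\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
(i) We use the polynomial method, as in \cite{BM95}. Let $a_i$ be the first row of $G_i$. Let $v_{j,1},\dots,v_{j,t+1}$ be a basis of the common kernel of the first $m-t-1$ rows of $G_j$. The row $a_j$ vanishes on this kernel. For $i\ne j$, the row $a_i$ is independent of those rows, so it does not vanish on the kernel.

The polynomials $p_j(a)=\prod_{r=1}^{t+1}(1+\langle a,v_{j,r}\rangle)$ on $\FF_2^m$ thus satisfy $p_j(a_i)=\delta_{ij}$. They are $d$ independent functions of degree at most $t+1$. Such functions form a space of dimension $\sum_{r\le t+1}\binom mr$.

(ii) Consider the $2^{t+2}$ points whose first coordinate lies in $[0,2^{-(m-t-2)})$. For distinct $i,j\ge2$, each of the four patterns of leading digits in coordinates $i$ and $j$ occurs $2^t$ times among these points. Write the leading digits as signs. The resulting $d-1$ vectors and the all-ones vector are pairwise orthogonal in $\mathbb R^{2^{t+2}}$. Hence $d\le2^{t+2}$.
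\end{proof}

\end{document}
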